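# An ADMM-type Algorithm with Õ(k/ε) Bits per Link for Lipschitz Convex Optimization over Networks in Any Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the communication needed for stochastic convex optimization over a network. Each of $n$ nodes can evaluate realizations of a private, possibly nonsmooth loss. The nodes must agree on a point of a known compact convex set in $\mathbb R^k$ that nearly minimizes the average loss. We assume that the realizations are convex and $\beta$-Lipschitz in some known norm, in which the set has diameter $R$. For a general norm and error $\epsilon\beta R$, the best earlier bounds known to us are of order $\min\{k^2,k^{3/2}/\epsilon\}$ numbers per link. We prove that $\tilde O(k/\epsilon)$ bits per link suffice, with high probability, for every norm and every connected network. The Euclidean rate of ADMM is therefore available in all geometries, up to logarithms. Our algorithm, the Balanced Method of Multipliers (BMM), adapts its penalty matrix at every iteration and exchanges one number in each direction in place of a vector. The dependence on $k$ is optimal up to logarithms, but we prove no matching lower bound in $\epsilon$. Local computation is not charged. BMM uses polynomially many exact function values of stored samples, and this number is not optimized.**

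## I. Introduction

When a learning task is spread over many machines, the links between them are often the scarce resource. The work [1] proposed DS-ADMM, which minimizes a sum of private stochastic losses from function values and can restrict its traffic to a minimum spanning tree. One of its motivating tasks is classification with many classes under a box constraint.

Two features make such methods expensive in high dimension. First, every iteration sends whole vectors. Second, the Lipschitz constant and the diameter are measured in the Euclidean norm. For classification on a box, their product contains a hidden factor $\sqrt k$.

When the Euclidean norm fits the problem, splitting methods with accurate local steps reach relative error $\epsilon$ after $O(1/\epsilon)$ exchanges of vectors [2], [3]. This amounts to $O(k/\epsilon)$ numbers per link, network factors aside. The rate relies on a quadratic penalty that suits the feasible points and the subgradients at the same time. For a general norm, the best fixed ellipsoid can miss by a factor $\sqrt k$. Does this loss belong to the problem, or only to the methods?

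We show that it belongs to the methods. The properties of our algorithm, BMM, are as follows:

- For convex losses that are Lipschitz in any known norm, BMM sends $\tilde O(k/\epsilon)$ bits over each link of a spanning tree and nothing over other links. Table I compares this with earlier bounds.
- For fixed $\epsilon$, solving the problem costs only polylogarithmically more than announcing its solution does in the worst case.
- The bound contains no spectral gap or network diameter. All nodes output the same feasible point, and they need no shared randomness.
- BMM needs only function values at feasible points, and it draws $\tilde O(1+k/(n\epsilon^2))$ samples per node. It pays for its low communication with more local work than DS-ADMM.

| Method | Communication per link |
|---|---|
| DS-ADMM with two-point estimator [1] | $k^3/\epsilon^2$ numbers |
| Center of gravity [4] | $k^2$ bits |
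| Euclidean primal-dual methods [2], [3] | $k^{3/2}/\epsilon$ numbers |
| **BMM (Theorem 3)** | $k/\epsilon$ **bits** |
| Lower bound [4] (Remark 1) | $k$ bits |

TABLE I: Bounds for error $\epsilon\beta R$ in the average loss, in the worst case over norms. Logarithms and network factors are dropped. Euclidean methods are run in the John ellipsoid of the norm, which multiplies $\beta R$ by at most $\sqrt k$.

Section II states the problem and Section III presents BMM. Section IV gives the geometric inequality behind it, and Section V gives the guarantees. Section VI concludes. The proofs are in the Appendix.

### A. Related Works

Tsitsiklis and Luo [4] introduced the communication complexity of convex optimization. For two processors and a cube, they proved a lower bound $\Omega(k\log(1/\epsilon))$ and an upper bound $\tilde O(k^2)$. High-accuracy bit complexity is studied further in [5].

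At moderate accuracy, most works count exchanges of vectors. Order $1/\epsilon$ exchanges are sufficient in the Euclidean case [2], [3], [6], and necessary for methods obeying a span restriction [2], [7]. Particular norms admit tailored regularizers. For example, area convexity [8] gives a $1/\epsilon$ rate for bilinear games between a box and a simplex. We know of no earlier $\tilde O(k/\epsilon)$ bound for nonsmooth losses in arbitrary norms.

BMM borrows several ideas. Its basic inequality is that of projective splitting [9], and its potential is the entropic barrier [10]. Penalties replace consensus constraints as in [6]. Its penalty matrix is a matrix geometric mean, as in Nesterov–Todd scaling [11] and balanced realizations [12]. Common random projections, whose cost is governed by a trace, were used for smooth problems in [13]. The geometric input is a comparison theorem of Bizeul and Klartag [14].

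The new step is to balance a barrier on the feasible set against a barrier on the multipliers. This makes the relevant trace polylogarithmic in every norm, with no smoothness of the losses.

### B. Notation

We write $\|\cdot\|$ for the given norm, $\|\cdot\|_*$ for its dual, $\|\cdot\|_2$ for the Euclidean norm, and $\|x\|_A^2=x^TAx$. The convex conjugate of $\Phi$ is $\Phi^*$. The letters $C$ and $C_0$ denote absolute constants, and $\tilde O$ hides polylogarithmic factors.

For a convex body $K$, define

$$\Phi_K(\theta)=\log\Big(\frac1{\mathrm{vol}\,K}\int_K e^{\langle\theta,x\rangle}dx\Big).$$

The log-concave density on $K$ proportional to $e^{\langle\theta,x\rangle}$ has mean $\nabla\Phi_K(\theta)$ and covariance $\nabla^2\Phi_K(\theta)$. The map $\nabla\Phi_K$ is a bijection onto the interior of $K$. Its inverse is $\nabla\Phi_K^*$, and the entropic barrier $\Phi_K^*$ tends to infinity at the boundary [10]. We also use

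$$D_K(\theta,\theta')=\Phi_K(\theta)-\Phi_K(\theta')-\langle\nabla\Phi_K(\theta'),\theta-\theta'\rangle,$$

the local norm $|h|_\theta=\|h\|_{\nabla^2\Phi_K(\theta)}$, and the norm $\mathrm{osc}_K(h)=\max_{q,q'\in K}\langle h,q-q'\rangle$.

## II. Problem Setup and Applications

A connected network with $n\ge2$ nodes and weighted links must solve

$$\min_{x\in\mathcal X}\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x;\xi_i)].\tag{1}$$

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^k$, $k\ge2$, is compact and convex with nonempty interior. Its diameter in $\|\cdot\|$ is $R$.*

**Assumption 2.** *Every $F_i(\cdot;\xi_i)$ is convex on $\mathcal X$ and $\beta$-Lipschitz there with respect to $\|\cdot\|$.*

The network, the norm, $\mathcal X$ and $\beta$ are known to all nodes. Node $i$ can draw independent samples $\xi_i$, store them, and evaluate $F_i(x;\xi_i)$ exactly at any $x\in\mathcal X$. Messages are bit strings, and one bit costs the weight of the link it crosses. As in [4], computation with known objects is exact and free.

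The first application is the multiclass support vector machine considered in [1]. A data point with features $\gamma$ and class $\varphi$ has loss

$$\max\big(0,\,1+\max_{j\ne\varphi}\langle x^j-x^\varphi,\gamma\rangle\big).$$

Suppose that $\|\gamma\|_1\le1$ and $\mathcal X=[-10,10]^k$. In the maximum norm we may take $\beta R=40$ for any number of classes. In the Euclidean norm the product can be $20\sqrt{2k}$.

The second application is distributed feasibility. Node $i$ holds a closed convex set, and $f_i(x)$ is the distance from $x$ to that set. This loss is 1-Lipschitz in whichever norm measures the violation, such as a spectral norm or a polyhedral norm.

## III. Algorithm Design: BMM

Rescale the norm and the losses so that $\beta=R=1$. Let $\mathcal Y=\{y:\|y\|_*\le1\}$, $\Phi=\Phi_{\mathcal X}$ and $\Psi=\Phi_{\mathcal Y}$. For an accuracy $\epsilon\le1/2$ and a failure probability $p\le1/2$, set

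$$\ell=\Big\lceil C_0\log\frac{nk}{\epsilon p}\Big\rceil,\quad d=\lceil\log_2n\rceil,\quad m=\Big\lceil\frac{k\ell}{n\epsilon^2}\Big\rceil,\quad \mu=\frac{\epsilon}{4kd},$$

$$\eta=\frac1{4\ell^2},\quad T=\Big\lceil\frac{16}{\eta\mu}\Big\rceil,\quad\zeta=e^{-\ell},\quad\delta=\frac{\mu\zeta^2}{16},$$

where $C_0$ is sufficiently large. Node $i$ draws $m$ samples once and works with their average loss $\hat f_i$.

**The overlay.** Number the nodes in depth-first order along a minimum spanning tree. Arrange nodes $2,\dots,n$ in a balanced binary search tree, and make its top node $c$ the only child of node 1. For $j\ge2$, *edge $j$* joins $j$ to its parent $\pi(j)$, and $n_j$ is the size of the subtree of $j$. Every node has depth at most $d$, so

$$W:=\sum_{j\ge2}n_j\le nd.$$

Overlay messages are routed along the spanning tree. Edges of equal depth span non-overlapping parts of the depth-first tour, and the tour crosses each link twice. Hence each link serves at most $2d$ overlay edges.

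**The split problem.** Node $i$ has a variable $a_i\in\mathcal X$ and a copy $b_j\in\mathbb R^k$ of the variable of each child $j$. Define

$$g(a,b)=\sum_{i}\hat f_i(a_i)+\mu\sum_{j\ge2}n_j\Big[\Phi^*(a_j)+\Psi\Big(\frac{b_j-a_{\pi(j)}}\mu\Big)\Big].\tag{2}$$

We minimize $g$ subject to $a_j=b_j$ for all $j\ge2$. Here $\mu\Psi(\cdot/\mu)$ is a smooth version of the norm.

**The balanced penalty.** Both ends of edge $j$ store the same pair $(\theta_j,\lambda_j)$. It determines a point $x_j=\nabla\Phi(\theta_j)$ and a multiplier $y_j=\nabla\Psi(\lambda_j)$.

Put $\Sigma=\nabla^2\Phi(\theta_j)$ and $\Gamma=\nabla^2\Psi(\lambda_j)$. By a fixed rule, take a singular value decomposition $\Gamma^{1/2}\Sigma^{1/2}=US_jV^T$, and set $M_j=\Sigma^{1/2}VS_j^{-1/2}$. Then

$$M_j^{-1}\Sigma M_j^{-T}=M_j^T\Gamma M_j=S_j.\tag{3}$$

Thus $M_j$ turns the primal and dual covariances into the same diagonal matrix. The penalty matrix is $H_j=M_j^{-T}M_j^{-1}$, and the augmented Lagrangian is

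$$g(a,b)+\sum_{j\ge2}n_j\Big[\langle y_j,a_j-b_j\rangle+\tfrac12\|a_j-x_j\|_{H_j}^2+\tfrac12\|b_j-x_j\|_{H_j}^2\Big].\tag{4}$$

It separates as $\sum_iQ_i$, where $Q_i$ collects the terms in the variables of node $i$.

**The messages.** For a real number $s$, let $[s]$ be $s$ clipped to $[-\ell,\ell]$ and then rounded toward zero to a multiple of $\zeta$.

For $K\in\{\mathcal X,\mathcal Y\}$, fix a smallest $\zeta$-net of the ball $\{\mathrm{osc}_K\le200/\mu^2\}$ in the norm $\mathrm{osc}_K$. The map $\mathrm{Round}_K$ sends a vector in this ball to a nearest net point, and any other vector to $0$. The net has at most $(600/(\mu^2\zeta))^k$ points. So $[s]$ takes $O(\ell)$ bits and a rounded vector takes $O(k\ell)$ bits.

---

**Algorithm 1** Balanced Method of Multipliers

1. Build the overlay, draw the samples, and set all $\theta_j=\lambda_j=0$.
2. **for** $\ell$ epochs **do**
3. &emsp;Node 1 broadcasts $\tau$, drawn uniformly from $\{1,\dots,T\}$.
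4. &emsp;**for** $t=1,\dots,\tau$ **do**
5. &emsp;&emsp;Each node $i$ minimizes $Q_i$ within error $\delta$. Call the results $(\tilde a,\tilde b)$.
6. &emsp;&emsp;Node 1 broadcasts the seed of a fresh vector $z\in\{\pm1\}^k$ of $2\ell$-wise independent uniform signs.
7. &emsp;&emsp;On each edge $j$, the child sends $u_j=[\langle z,M_j^{-1}(\tilde a_j-x_j)\rangle]$ and the parent sends $v_j=[\langle z,M_j^{-1}(\tilde b_j-x_j)\rangle]$.
8. &emsp;&emsp;Both ends set $\theta_j\leftarrow\theta_j+\eta(u_j+v_j)M_j^{-T}z$ and $\lambda_j\leftarrow\lambda_j+\eta(u_j-v_j)M_jz$.
9. &emsp;**end for**
10. &emsp;On each edge $j$, the child sends $\mathrm{Round}_{\mathcal X}(\nabla\Phi^*(\tilde a_j))$ and the parent sends $\mathrm{Round}_{\mathcal Y}((\tilde b_j-\tilde a_{\pi(j)})/\mu)$. These become $\theta_j$ and $\lambda_j$.
11. **end for**
12. **Output:** node $c$ broadcasts $\theta_c$, and every node returns $\hat x=\nabla\Phi(\theta_c)$.

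---

Step 5 is the only step that touches the losses. Its implementation with function values is given in Appendix E. Step 8 has the form of a parallel ADMM update, with each residual replaced by one random projection.

## IV. Analysis of BMM: A Preliminary Result

By (3), both directions in Step 8 have squared local norm exactly $\mathrm{tr}\,S_j$. This trace therefore measures the noise caused by sending a single number. We bound it with the following known result.

**Lemma 1.** *([14, Theorem 1.5 and (10)]) Let $X$ be a log-concave random vector in $\mathbb R^k$ with covariance $\Sigma$, and let $G$ be standard Gaussian. For every norm,*

$$\mathbb E\|\Sigma^{1/2}G\|\le C\log k\cdot\mathbb E\|X-\mathbb EX\|.$$

The cited statement concerns isotropic vectors, and this form follows by an affine change of variables.

**Theorem 1.** *Under Assumption 1 with $R=1$, every state $(\theta_j,\lambda_j)$ satisfies $\mathrm{tr}\,S_j\le C\log^2k$.*

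*Proof.* See Appendix A. □

We take $C_0$ large enough that $\mathrm{tr}\,S_j\le\ell^2$ and $\ell\ge60$.

## V. Analysis of BMM: Communication and Accuracy

Fix the samples. Let $a_i=x_i^*$, $b_j=x_j^*$ be a minimizer of (2) under its constraints. For $j\ge2$ the point $x_j^*$ is interior, and we define

$$\theta_j^*=\nabla\Phi^*(x_j^*),\qquad\lambda_j^*=(x_j^*-x_{\pi(j)}^*)/\mu,\qquad y_j^*=\nabla\Psi(\lambda_j^*).$$

Progress is measured by

$$\mathcal D(\theta,\lambda)=\sum_{j\ge2}n_j\big[D_{\mathcal X}(\theta_j,\theta_j^*)+D_{\mathcal Y}(\lambda_j,\lambda_j^*)\big].$$

**Theorem 2.** *Under Assumptions 1 and 2 with $\beta=R=1$, an epoch that starts with value $\mathcal D_{\rm old}$ ends with a value satisfying*

$$\mathbb E\,\mathcal D_{\rm new}\le\tfrac14\mathcal D_{\rm old}+T\zeta W.$$

*Proof.* See Appendix D, which uses Appendices B and C. □

This contraction gives the main result, stated in the original scale.

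**Theorem 3.** *Let Assumptions 1 and 2 hold for any norm, and let $\epsilon,p\in(0,1/2]$. In the model of Section II, all nodes running BMM return the same $\hat x\in\mathcal X$. With probability at least $1-p$,*

$$\sum_{i=1}^nf_i(\hat x)-\min_{x\in\mathcal X}\sum_{i=1}^nf_i(x)\le n\epsilon\beta R.$$

*Each link of the minimum spanning tree carries $O(k\ell^6/\epsilon)$ bits, where $\ell=O(\log(nk/(\epsilon p)))$, and no other link is used. Each node draws $m=\lceil k\ell/(n\epsilon^2)\rceil$ samples and evaluates each of them $O(k^3\ell^6/\epsilon)$ times.*

*Proof.* See Appendix E. □

In particular, the total communication cost is $\tilde O(k/\epsilon)$ times the weight of the minimum spanning tree. Strong convexity improves the dependence on the accuracy.

**Corollary 1.** *Suppose in addition that $\frac1n\sum_if_i$ is $\sigma$-strongly convex in $\|\cdot\|$, with $\sigma$ known, and let $0<\Delta\le\sigma R^2/32$. Then restarted BMM reaches error $n\Delta$ in (1), with probability at least $1-p$, using $\tilde O(k\beta/\sqrt{\sigma\Delta})$ bits per link.*

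*Proof.* See Appendix F. □

**Remark 1.** *The packing argument of [4] shows that the factor $k$ is necessary in every norm. Let $\mathcal X$ be a ball of diameter 1, let $\epsilon\le1/32$, and take any link of a tree network. Give the nodes on its larger side the loss $\|x-q\|$, and the others the zero loss. The smaller side must locate $q$ within $2\epsilon$. There are at least $(8\epsilon)^{-k}$ choices of $q$ at mutual distances above $4\epsilon$. So the link needs $\Omega(k\log(1/\epsilon))$ bits for success probability $1/2$.*

## VI. Conclusion

For Lipschitz convex losses, the Euclidean communication rate $\tilde O(k/\epsilon)$ can be attained in every norm and on every connected network. The reason is that the covariances of the primal and dual barriers can always be balanced to a matrix of polylogarithmic trace.

Two questions are not settled here. We have not shown that $k/\epsilon$ bits are necessary for unrestricted protocols when $\epsilon\ge1/k$; for much smaller $\epsilon$, cutting planes are preferable. We have also not optimized function evaluations, latency or running time.

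## Appendix

### A. Proof of Theorem 1

Use the decomposition $\Gamma^{1/2}\Sigma^{1/2}=US_jV^T$. For a standard Gaussian vector $G$, put $A=\Sigma^{1/2}VG$ and $B=\Gamma^{1/2}UG$. Then

$$\mathrm{tr}\,S_j=\mathbb E\langle A,B\rangle\le\big(\mathbb E\|A\|^2\,\mathbb E\|B\|_*^2\big)^{1/2}\le C\,\mathbb E\|A\|\,\mathbb E\|B\|_*.$$

The last step is Kahane's inequality for Gaussian vectors.

The vector $A$ has the covariance of a log-concave vector $X\in\mathcal X$, and $\|X-\mathbb EX\|\le1$. Likewise, $B$ has the covariance of a log-concave vector $Y\in\mathcal Y$, and $\|Y-\mathbb EY\|_*\le2$. Lemma 1 bounds each of the last two expectations by $C\log k$. □

### B. Properties of the Barrier

Both $\Phi_K$ and $\Phi_K^*$ are self-concordant [10]. We use three standard facts about such functions [15, Section 4.1]. Suppose a displacement has local norm $t$ at its starting point.

- The Bregman divergence based at that point is at least $t-\log(1+t)$.
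- If $t<1$, the divergence is at most $-t-\log(1-t)$.
- If $t<1$, the displacement has local norm at most $t/(1-t)$ at its other end.

**Lemma 2.** *Let $x=\nabla\Phi_K(\theta)$, $x^*=\nabla\Phi_K(\theta^*)$, $\Sigma=\nabla^2\Phi_K(\theta)$ and $D=D_K(\theta,\theta^*)$.*

*(a) $\langle\theta,q-x\rangle\le k$ for every $q\in K$.*

*(b) Both $|\theta-\theta^*|_{\theta^*}$ and $\|x-x^*\|_{\Sigma^{-1}}$ are at most $2D+1$.*

*(c) If $|h|_\theta\le1/2$, then*

$$D_K(\theta+h,\theta^*)\le D+\langle h,x-x^*\rangle+|h|_\theta^2\le D+2|h|_\theta(D+1).$$

*(d) $|h|_\theta\le\mathrm{osc}_K(h)\le12(k+\mathrm{osc}_K(\theta))\,|h|_\theta$ for every $h$.*

*Proof.* (a) The field $q'\mapsto(q'-q)e^{\langle\theta,q'\rangle}$ has nonnegative outward flux through the boundary of $K$. The divergence theorem gives $k+\langle\theta,x-q\rangle\ge0$.

(b) The number $D$ is also the divergence of $\Phi_K^*$ based at $x$ and evaluated at $x^*$, and $\nabla^2\Phi_K^*(x)=\Sigma^{-1}$. Apply the lower bound to both functions, using $t-\log(1+t)\ge(t-1)/2$.

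(c) We have

$$D_K(\theta+h,\theta^*)=D+\langle h,x-x^*\rangle+D_K(\theta+h,\theta).$$

Use $-t-\log(1-t)\le t^2$ for $t\le1/2$, and then (b).

(d) The first inequality bounds a standard deviation by a range. For the second, fix $q\in K$. By (a), the derivative of $\Phi_K^*(x+t(q-x))$ in $t$ is at most $k/(1-t)$. So the divergence based at $x$ and evaluated at $(x+q)/2$ is at most $k+\mathrm{osc}_K(\theta)/2$. Part (b) then gives $\|q-x\|_{\Sigma^{-1}}\le6(k+\mathrm{osc}_K(\theta))$. The Cauchy–Schwarz inequality finishes the proof. □

### C. Properties of the Split Problem

We regard $g$ as infinite outside its domain. Its gradient in $b_j$ at the constrained minimizer is $n_jy_j^*$. By optimality, $g$ has a subgradient there with components

$$0\ \text{in }a_1,\qquad-n_jy_j^*\ \text{in }a_j,\qquad n_jy_j^*\ \text{in }b_j\quad(j\ge2).\tag{5}$$

Below we use $\mu k\le1$ and $n_j=1+\sum_{i:\pi(i)=j}n_i$.

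**Lemma 3.** *(a) $\sum_i\hat f_i(x_c^*)\le\min_{\mathcal X}\sum_i\hat f_i+n\epsilon/2$.*

*(b) Let $(K,\theta^*)$ be $(\mathcal X,\theta_j^*)$ or $(\mathcal Y,\lambda_j^*)$. Then $D_K(0,\theta^*)\le2/\mu$. Moreover, for every $\theta$, with $D=D_K(\theta,\theta^*)$,*

$$D_K(\mathrm{Round}_K(\theta),\theta^*)\le D+2\zeta(D+1).$$

*Proof.* (a) Move all variables from the minimizer toward a common point $q\in\mathcal X$. Optimality and convexity give

$$0\le\sum_i[\hat f_i(q)-\hat f_i(x_i^*)]+\mu\sum_{j\ge2}n_j\big[\langle\theta_j^*,q-x_j^*\rangle-\langle y_j^*,\lambda_j^*\rangle\big].$$

By Lemma 2(a), the first inner product is at most $k$ and the second is at least $\|\lambda_j^*\|-k$. Therefore

$$\sum_i\hat f_i(x_i^*)+\sum_{j\ge2}n_j\|x_j^*-x_{\pi(j)}^*\|\le\sum_i\hat f_i(q)+2\mu kW.$$

Edge $j$ lies on at most $n_j$ of the overlay paths from the nodes to $c$. By the Lipschitz property, the left side is thus at least $\sum_i\hat f_i(x_c^*)$. Finally, $2\mu kW\le n\epsilon/2$.

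(b) Since $\|\lambda_j^*\|\le1/\mu$, we have $\mathrm{osc}_{\mathcal Y}(\lambda_j^*)\le2/\mu$. By (5),

$$\mu n_j\theta_j^*\in-\partial\hat f_j(x_j^*)-n_jy_j^*+\sum_{i:\pi(i)=j}n_iy_i^*.$$

Subgradients at the interior point $x_j^*$ have dual norm at most 1. So the right side has dual norm at most $2n_j$, and $\mathrm{osc}_{\mathcal X}(\theta_j^*)\le2/\mu$. In both cases,

$$D_K(0,\theta^*)=\langle\nabla\Phi_K(\theta^*),\theta^*\rangle-\Phi_K(\theta^*)\le\mathrm{osc}_K(\theta^*)\le2/\mu.$$

If $\mathrm{osc}_K(\theta)\le200/\mu^2$, the rounding claim follows from Lemma 2(c),(d). Otherwise $\theta$ is sent to $0$. Lemma 2(b),(d) give

$$\mathrm{osc}_K(\theta)\le2/\mu+36(2D+1)/\mu,$$

which forces $D>2/\mu\ge D_K(0,\theta^*)$. □

### D. Proof of Theorem 2

Fix the state at the start of an iteration. Let $(a,b)$ be an exact minimizer of (4), and put

$$r_j=a_j-x_j,\qquad s_j=b_j-x_j,$$

$$\theta_j'=\nabla\Phi^*(a_j),\qquad\lambda_j'=(b_j-a_{\pi(j)})/\mu,\qquad y_j'=\nabla\Psi(\lambda_j').$$

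Write $\mathcal D=\mathcal D(\theta,\lambda)$ and $\mathcal D'=\mathcal D(\theta',\lambda')$.

*1) The residuals are bounded.* Optimality in $b_j$ gives $H_js_j=y_j-y_j'$. By Lemma 2(a),

$$\|s_j\|_{H_j}^2=\langle y_j-y_j',\,a_{\pi(j)}-x_j+\mu\lambda_j'\rangle\le2+\mu k\le3.$$

Optimality in $a_j$, tested in the direction of $x_j$, gives

$$n_j\|r_j\|_{H_j}^2\le\hat f_j(x_j)-\hat f_j(a_j)+\Big\langle\mu n_j\theta_j'+n_jy_j-\sum_{i:\pi(i)=j}n_iy_i',\,x_j-a_j\Big\rangle.$$

The right side is at most $1+\mu kn_j+n_j+(n_j-1)$. Hence $\|r_j\|_{H_j}^2\le3$ as well.

*2) The splitting inequality.* At $(a,b)$, the function $g$ has a subgradient with components $0$, $-n_j(y_j+H_jr_j)$ and $n_j(y_j-H_js_j)$. Subtract (5) and take the inner product with the difference of the two points.

The losses and the constraint $a_i\in\mathcal X$ contribute a nonnegative amount, by monotonicity. The other terms of $g$ contribute

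$$\mu\sum_{j\ge2}n_j\big[\langle\theta_j'-\theta_j^*,a_j-x_j^*\rangle+\langle\lambda_j'-\lambda_j^*,y_j'-y_j^*\rangle\big].$$

This is at least $\mu\mathcal D'$, because each inner product is the sum of a divergence and its reverse.

Put $\Delta x_j=x_j-x_j^*$ and $\Delta y_j=y_j-y_j^*$. We have shown that

$$\sum_{j\ge2}n_j\big[-\langle\Delta y_j+H_jr_j,\Delta x_j+r_j\rangle+\langle\Delta y_j-H_js_j,\Delta x_j+s_j\rangle\big]\ge\mu\mathcal D'.$$

The products $\langle\Delta y_j,\Delta x_j\rangle$ cancel, which leaves

$$\sum_{j\ge2}n_j\Big[\langle H_j(r_j+s_j),\Delta x_j\rangle+\langle r_j-s_j,\Delta y_j\rangle+\|r_j\|_{H_j}^2+\|s_j\|_{H_j}^2\Big]\le-\mu\mathcal D'.\tag{6}$$

*3) The local errors.* The optimality gap of $Q_i$ is at least the Bregman divergence of its differentiable part, based at the minimizer. Hence each of

$$\tfrac12\|\tilde a_j-a_j\|_{H_j}^2,\quad\tfrac12\|\tilde b_j-b_j\|_{H_j}^2,\quad\mu D_{\mathcal X}(\theta_j',\tilde\theta_j),\quad\mu D_{\mathcal Y}(\tilde\lambda_j,\lambda_j')$$

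is at most $\delta$. Here $\tilde\theta_j=\nabla\Phi^*(\tilde a_j)$ and $\tilde\lambda_j=(\tilde b_j-\tilde a_{\pi(j)})/\mu$. The inequality $t-\log(1+t)\le\zeta^2/16$ implies $t\le\zeta/2$. So the facts in Appendix B give

$$\max\big\{\|\tilde a_j-a_j\|_{H_j},\ \|\tilde b_j-b_j\|_{H_j},\ |\tilde\theta_j-\theta_j'|_{\theta_j'},\ |\tilde\lambda_j-\lambda_j'|_{\lambda_j'}\big\}\le\zeta.\tag{7}$$

*4) The messages.* Consider one edge and drop its index. Let $\alpha=\langle z,M^{-1}r\rangle$. Pairwise independence gives $\mathbb E[\alpha z]=M^{-1}r$ and $\mathbb E\alpha^2=\|r\|_H^2\le3$.

The moment of order $2\ell$ is the same as for independent signs. So Khintchine's inequality gives $\mathbb E\alpha^{2\ell}\le(6\ell)^\ell$. As $\ell\ge60$,

$$\mathbb E\big[\alpha^2\mathbf 1_{|\alpha|>\ell}\big]\le\ell^2(6/\ell)^\ell\le\zeta^2.$$

Thus clipping, rounding and the error (7) each change $\alpha$ by at most $\zeta$ in $L^2$. It follows that $\mathbb E(u-\alpha)^2\le9\zeta^2$. The coordinates of $z$ are orthonormal in $L^2$, so

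$$\|\mathbb E[uz]-M^{-1}r\|_2\le3\zeta,\qquad\mathbb Eu^2\le2\|r\|_H^2+18\zeta^2.\tag{8}$$

The same bounds hold for $v$ and $s$.

*5) One iteration.* By (3), the increments of Step 8 have local norms $\eta|u\pm v|\sqrt{\mathrm{tr}\,S}$. These are at most $2\eta\ell^2=1/2$, so Lemma 2(c) applies. Let $D$ be the sum of the two divergences on this edge. Its increase is at most

$$\eta(u+v)\langle z,M^{-1}\Delta x\rangle+\eta(u-v)\langle z,M^T\Delta y\rangle+\tfrac\eta2(u^2+v^2).$$

Since $S\preceq\ell^2I$, equation (3) and Lemma 2(b) give

$$\|M^{-1}\Delta x\|_2+\|M^T\Delta y\|_2\le\ell\|\Delta x\|_{\Sigma^{-1}}+\ell\|\Delta y\|_{\Gamma^{-1}}\le2\ell(D+1).$$

By (8), the expected increase is therefore at most $\eta$ times the bracket in (6), plus

$$12\eta\ell\zeta(D+1)+18\eta\zeta^2\le\zeta(D+1).$$

Sum over the edges with weights $n_j$. For iteration $t$, conditionally on the past,

$$\mathbb E\,\mathcal D_{t+1}\le\mathcal D_t-\eta\mu\mathcal D_t'+\zeta(\mathcal D_t+W).\tag{9}$$

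*6) One epoch.* Imagine that all $T$ iterations are run, independently of $\tau$. For large $C_0$ we have $T\zeta\le1/2$. Then (9) gives $\mathbb E(\mathcal D_t+W)\le2(\mathcal D_{\rm old}+W)$ for $t\le T$. Summing (9) yields

$$\eta\mu T\,\mathbb E\,\mathcal D_\tau'\le2\mathcal D_{\rm old}+2T\zeta W.$$

Hence $\mathbb E\,\mathcal D_\tau'\le(\mathcal D_{\rm old}+T\zeta W)/8$.

The state produced by Step 10 differs from $(\theta',\lambda')$ by the error (7), followed by rounding. By Lemmas 2(c) and 3(b), each of these changes turns a divergence $D$ into at most $D+2\zeta(D+1)$. Together they give at most $2D+5\zeta$. Thus $\mathcal D_{\rm new}\le2\mathcal D_\tau'+10\zeta W$. Since $T\ge16$, the theorem follows. □

### E. Proof of Theorem 3

*Accuracy.* By Lemma 3(b), the initial value of $\mathcal D$ is at most $4W/\mu$. After $\ell$ epochs, Theorem 2 gives

$$\mathbb E\,\mathcal D\le4^{-\ell}\cdot4W/\mu+\tfrac43T\zeta W\le2T\zeta W\le p\epsilon^2/50.$$

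The last step holds for large $C_0$, because $TW=O(\ell^2kn^3/\epsilon)$. By Markov's inequality, $\mathcal D\le\epsilon^2/25$ with probability at least $1-p/2$.

Now $D_{\mathcal X}(\theta_c,\theta_c^*)$ is the Kullback–Leibler divergence between two distributions on $\mathcal X$ with means $x_c^*$ and $\hat x$. As $\mathcal X$ has diameter 1, Pinsker's inequality gives $\|\hat x-x_c^*\|\le\epsilon/4$. By Lemma 3(a), the gap of $\hat x$ for $\sum_i\hat f_i$ is at most $3n\epsilon/4$.

To pass to (1), fix $x_0\in\mathcal X$ and put $e(x)=\frac1n\sum_i(\hat f_i-f_i)(x)$. Take an $\epsilon/32$-net of $\mathcal X$ with at most $(96/\epsilon)^k$ points. Each of the $nm$ independent differences $F_i(x;\xi)-F_i(x_0;\xi)$ lies in $[-1,1]$.

Hoeffding's inequality and a union bound show that, with probability at least $1-p/2$, we have $|e(x)-e(x_0)|\le\epsilon/16$ on the net. Since $e$ is 2-Lipschitz, the bound $\epsilon/8$ then holds on all of $\mathcal X$. So the gap in (1) exceeds the empirical gap by at most $n\epsilon/4$.

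*Communication.* There are at most $\ell T=O(k\ell^4/\epsilon)$ iterations. In each, a link carries $O(d\ell)$ bits of messages and one seed.

The seed describes a random polynomial of degree below $2\ell$ over the field with $2^{\lceil\log_2k\rceil}$ elements. One bit of each of $k$ evaluations gives $z$. The seed therefore has $O(\ell^2)$ bits.

Steps 3, 10 and 12 add $O(dk\ell^2)$ bits per link. The total is $O(k\ell^6/\epsilon)$.

*Function values.* We use the deterministic method of Protasov [16], as restated in [17]. For a continuous convex function on a known convex body in $\mathbb R^k$, it reaches error $\delta'$ relative to the range of the function with $O(k^2\log(k+1)\log(1/\delta'))$ exact values.

Let $\rho(a_i)$ be the minimum of $Q_i-\hat f_i$ over the copies $b_j$ held by node $i$. This is a known convex function. Since $\hat f_i$ varies by at most 1, a minimizer of $\hat f_i+\rho$ lies in the known convex body

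$$\{a\in\mathcal X:\rho(a)\le\min\nolimits_{\mathcal X}\rho+1\}.$$

On this body, $\hat f_i+\rho$ is continuous and varies by at most 2. Taking $\delta'=\delta/2$ implements Step 5 with $O(k^2\ell^2)$ values of $\hat f_i$. Multiplying by $\ell T$ proves the last claim. □

### F. Proof of Corollary 1

Let $x^\circ$ solve (1). The gap of the average loss at $x$ is at least $\frac\sigma2\|x-x^\circ\|^2$. With the Lipschitz property, this implies $\sigma R\le4\beta$.

Stage $h=0,1,\dots$ starts with a convex body that contains $x^\circ$ and has diameter at most $R_h=2^{-h}R$. Apply Theorem 3 to it with fresh samples and $\epsilon_h=\sigma R_h/(32\beta)$. The output has average gap at most $\sigma R_h^2/32$, so it lies within $R_h/4$ of $x^\circ$. Intersecting the body with the ball of that radius around the output starts the next stage.

Stop after the first stage with $\sigma R_h^2/32\le\Delta$. At that stage $R_h^2\ge8\Delta/\sigma$, so $\sum_h1/\epsilon_h=O(\beta/\sqrt{\sigma\Delta})$. Dividing $p$ among the logarithmically many stages completes the proof. □
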